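\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Dkl}{D_\mathrm{KL}}
\newcommand{\dtv}{d_\mathrm{TV}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Ent}{Ent}

\title{Noise-Uniform Data-Free Dimension Reduction\\ of Bayesian Inverse Problems with Gaussian Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
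\maketitle

\begin{abstract}
Likelihood-informed dimension reduction deteriorates as the data become accurate: for a nonlinear forward model, its error at a fixed rank typically tends to the largest possible value as the noise vanishes. This paper gives a data-free reduction, for Gaussian priors, whose error bounds do not depend on the noise. The reduced space is spanned by $r$ eigenvectors of a new diagnostic matrix and by $N$ prior samples. For a forward model with $m$ outputs whose local informed subspace has a square-integrable derivative, and for $N\geq 11m+3$, the Kullback--Leibler error is at most the sum of the discarded eigenvalues. This holds for every noise model, exact observations included. The total variation error also decays like $N^{-1/2}$ with no spectral decay. For polynomial forward models of degree $k$, no further assumption is needed: a rank polynomial in $m$, $k$ and $1/\varepsilon$ gives total variation error $\varepsilon$, in every dimension and at every noise level. Errors are averaged over the data, and the approximate posterior is averaged over the $N$ samples. A single set of samples suffices to compute the posterior expectation of a given bounded function.
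\end{abstract}

\section{Introduction}

In a Bayesian inverse problem, a parameter $x\in\R^d$ with prior $\gamma$ is inferred from data $y$ through the posterior
\[
 \pi^y(\d x)=\frac{1}{\pi_\text{data}(y)}\,\Lik^y(x)\,\gamma(\d x),
\]
where $\Lik^y$ is the likelihood and $\pi_\text{data}$ is the density of the data. Usually $y$ is a noisy version of $G(x)$ for a forward model $G:\R^d\to\R^m$. Two features make $\pi^y$ hard to explore. One is a large dimension $d$. The other is small noise, which concentrates $\pi^y$ near a level set of $G$.

Likelihood-informed and active subspaces \cite{CMMSS,CKB,ZCLSM,CT} address the first difficulty by replacing the likelihood with a function of $r$ linear features. Cui and Zahm \cite{CZ} showed that the features can be chosen before any data are seen. For a standard Gaussian prior, they take the leading eigenvectors of $H=\int\Fi\,\d\gamma$, where $\Fi(x)$ is the Fisher information matrix, and bound the expected Kullback--Leibler (KL) error by $\frac12\sum_{i>r}\lambda_i(H)$. Later work treats data reduction \cite{BMZ}, other divergences \cite{LMZ} and tempered posteriors \cite{BD}. Li et al.\ \cite{LCLMZ} sharpen the bound to $\frac12\sum_{i>r}\log(1+\lambda_i(H))$.

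With noise of size $\sigma$, the matrix $H$ grows like $\sigma^{-2}$ and both bounds diverge. The approximation itself also fails, see Proposition \ref{prop:ridge}. Methods designed for small noise, such as \cite{SSW,AGT}, work in the full parameter space. It is therefore natural to ask whether one low-dimensional space, built offline, can serve at all noise levels. We show that it can.

The paper proceeds as follows. In Section \ref{sec:setting} we define the reduction. The sampler of \cite{CZ} freezes $N$ prior samples $Z_1,\dots,Z_N$ of the non-informed component and averages the likelihood over them. We keep these samples and let the data choose a combination of them,
\[
 x=x_r+\theta_1Z_1+\dots+\theta_NZ_N,\qquad |\theta|=1 .
\]
The reduced problem is to infer $(x_r,\theta)$ with the original likelihood. We write $\widetilde\pi^y$ for the resulting law of $x$, averaged over the frozen samples.

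In Section \ref{sec:local} we bound its error. Let $\Pi(x)$ be the orthogonal projector onto the span of $\nabla G_1(x),\dots,\nabla G_m(x)$, which is the subspace that the data inform near $x$. If $G$ is $C^1$ and $\Pi$ has a square-integrable weak derivative, we set
\[
 H_\Pi=\int\Big(\Pi+\sum_{i=1}^d(\partial_i\Pi)^2\Big)\d\gamma
\]
and let $x_r$ range over its leading eigenspace. For $N\geq11m+3$ and every noise model, we prove
\begin{equation}\label{eq:intro}
 \E\big[\Dkl(\pi^Y\|\widetilde\pi^Y)\big]\leq\sum_{i>r}\lambda_i(H_\Pi).
\end{equation}
The matrix $H_\Pi$ records where the local informed subspace points and how fast it turns. The strength of the data does not enter. A version of \eqref{eq:intro} holds for general likelihoods, in terms of $\Fi$.

In Section \ref{sec:nodecay} we remove the need for spectral decay. Under the same assumptions, and even with $r=0$, the total variation error is at most $C(m+\tr H_\Pi)/\sqrt N$. For every polynomial $G$ of degree $k$, however degenerate, it is at most $Cmk\log(2mk)N^{-1/4}$. Section \ref{sec:sampling} gives approximate and exact samplers, and Section \ref{sec:besov} extends the polynomial result to Besov priors. Section \ref{sec:examples} contains examples and lower bounds. Our results control the dimension of the reduced problem. They do not bound the time needed to solve it.

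Several ingredients come from elsewhere. Inference in the span of prior samples underlies ensemble Kalman inversion \cite{ILS} and elliptical slice sampling \cite{MAM}. Ghazi, Kamath and Raghavendra \cite{GKR} restrict Gaussian polynomials to the same random sphere and show that low-order moments are preserved, in a dimension that grows exponentially with the degree. Klartag and Regev \cite{KR} use hypercontractivity to show that random subspaces sample sets of not too small measure, and Lemma \ref{lem:second} adapts their argument. Here the posterior may live on a set of measure zero. To handle this we combine the energy method for slicing measures \cite{Mattila} with Stein kernels along the Ornstein--Uhlenbeck flow \cite{LNP}. For polynomials we use Kane's relative anticoncentration \cite{Kane}; see also \cite{KM}. It replaces the non-degeneracy of the Jacobian that is usually assumed in total variation estimates for polynomial vectors \cite{BKZ}.

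\section{Problem setting}\label{sec:setting}

After whitening, the prior is $\gamma=\mathcal N(0,I_d)$. We use the same letter for the standard Gaussian measure on any subspace, and $C$ denotes universal constants. The data $Y$ are drawn from the model with $X\sim\gamma$. A \emph{noise model} is any Markov kernel that produces $Y$ from $G(X)$. It need not have a density, so $Y=G(X)$ is allowed. A likelihood is \emph{regular} if it is positive and $C^1$ in $x$, and if the score $\nabla\log\Lik^Y(x)$ has mean zero and finite covariance $\Fi(x)$ given $X=x$.

Let $P_r$ be an orthogonal projector of rank $r\geq0$, and put $P_\perp=I_d-P_r$, $x_r=P_rx$ and $x_\perp=P_\perp x$.

\subsection{Ridge approximations at small noise}

The approximations in \cite{ZCLSM,CZ,LCLMZ} have the form $\widehat\pi^y(\d x)=\kappa^y(\d x_r)\,\gamma(\d x_\perp)$.

\begin{proposition}\label{prop:ridge}
Let $G$ be real analytic and not a function of $x_r$ alone. Let $Y=G(X)+\sigma\xi$ with $\xi$ standard Gaussian. For any choice of the measures $\kappa^y$, which may depend on $\sigma$, we have $\E[\dtv(\pi^Y,\widehat\pi^Y)]\to1$ as $\sigma\to0$.
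\end{proposition}

\begin{proof}
For almost every $x_r$, the analytic map $x_\perp\mapsto G(x_r+x_\perp)$ is not constant, so its law has no atoms. Thus $c_\sigma(x_r)=\sup_y\P(|G(x_r+X_\perp)-y|\leq\sqrt\sigma)$ tends to zero. Fix $\varepsilon>0$. The event $\{|G(x)-y|\leq\sqrt\sigma,\ c_\sigma(x_r)\leq\varepsilon\}$ has probability tending to one under the law of $(X,Y)$. It has probability at most $\varepsilon$ under every $\widehat\pi^y$.
\end{proof}

\subsection{Reduction of the prior}

Let $Z$ be a $d\times N$ matrix whose columns are independent standard Gaussian vectors in $\mathrm{Ker}(P_r)$. Let $\theta$ be uniform on the unit sphere of $\R^N$ and let $X_r$ be standard Gaussian in $\mathrm{Im}(P_r)$, all three being independent. Then
\begin{equation}\label{eq:coupling}
 X=X_r+Z\theta
\end{equation}
has law $\gamma$. We draw $Y$ from the model given $X$. The \emph{reduced prior} $\nu_z$ is the law of $X$ given $Z=z$, and it lives on a subspace of dimension at most $r+N$. The \emph{reduced posterior} $\pi^y_z$ is any version of the law of $X$ given $(Z,Y)=(z,y)$. When there is a likelihood, $\pi^y_z\propto\Lik^y\nu_z$. Our approximation is
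\[
 \widetilde\pi^y=\E[\pi_Z^y],
\]
where $Z$ has its unconditional law and can thus be drawn offline.

The exact posterior is the mixture of the same measures $\pi_z^y$ over the law of $Z$ given $Y=y$. The error is therefore governed by the dependence between $Z$ and $Y$ in \eqref{eq:coupling}. We measure it by the mutual information $I(Z;Y)$ and by
\[
 \Delta=\sup\Big\{\E\big[h(X)\big(\psi(Z,Y)-\psi(Z',Y)\big)\big]\ :\ 0\leq h\leq1,\ |\psi|\leq1\Big\},
\]
where $Z'$ is an independent copy of $Z$. Let $\mathsf P$ be the law of $(Z,Y)$ and $\mathsf Q$ that of $(Z',Y)$.

\begin{proposition}\label{prop:reduction}
For every measurable $h:\R^d\to[0,1]$,
\begin{equation}\label{eq:errors}
 \E[\Dkl(\pi^Y\|\widetilde\pi^Y)]\leq I(Z;Y),\qquad
 \E[\dtv(\pi^Y,\widetilde\pi^Y)]\leq\tfrac12\Delta,\qquad
 \int|\pi^y_z(h)-\pi^y(h)|\,\d\mathsf Q\leq2\Delta .
\end{equation}
The last bound also holds with $\mathsf P$ in place of $\mathsf Q$. Moreover, an upper bound on $I(Z;Y)$ or $\Delta$ that holds for $Y=G(X)+\sigma\xi$ and all $\sigma>0$ holds for every noise model.
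\end{proposition}

\begin{proof}
The first two bounds follow by applying the kernel $(z,y)\mapsto\pi^y_z$ to $\mathsf P$ and $\mathsf Q$ and using the data processing inequality. Put $a=\pi_z^y(h)$ and $a_0=\pi^y(h)$. The signed measures $a\mathsf P-a_0\mathsf Q$ and $\mathsf P-\mathsf Q$ have norm at most $\Delta$. Hence $(a-a_0)\mathsf Q$ and $(a-a_0)\mathsf P$ have norm at most $2\Delta$. Relative entropy and the norm of a signed measure are weakly lower semicontinuous, so a bound valid for all $\sigma>0$ holds for $Y=G(X)$. Applying a kernel to $Y$ increases neither $I(Z;Y)$ nor $\Delta$.
\end{proof}

The third bound in \eqref{eq:errors} concerns a single draw of the frozen samples, independent of the data.

For a function $f$ on $\mathrm{Ker}(P_r)$, let $R_Nf(z)=\E[f(z\theta)]$. For a regular likelihood, let
\[
 f_h^y(x_\perp)=\frac1{\pi_\text{data}(y)}\int h(x_r+x_\perp)\,\Lik^y(x_r+x_\perp)\,\gamma(\d x_r).
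\]
Then $f_1^y$ is the marginal posterior density of $x_\perp$ with respect to $\gamma$. Writing $\Ent(W)=\E[W(Z)\log W(Z)]$, we have
\begin{equation}\label{eq:radon}
 I(Z;Y)=\int\Ent(R_Nf_1^y)\,\pi_\text{data}(y)\,\d y,\qquad
 \Delta=\sup_{0\leq h\leq1}\int|R_Nf^y_h(z)-\gamma(f_h^y)|\,\d\mathsf Q .
\end{equation}

\section{Dimension reduction via local informed subspaces}\label{sec:local}

\subsection{A diagnostic matrix that does not grow with the signal}

\begin{assumption}\label{ass}
There are an integer $m\geq1$ and a field $S$ of symmetric matrices in the Sobolev space $W^{1,2}(\gamma)$ such that, almost everywhere, $0\preceq S\preceq I_d$, $\tr S\leq m$, and one of the following holds.
\begin{enumerate}
\item[(a)] The likelihood is regular and $(I_d-S)\,\Fi\,(I_d-S)\preceq S-S^2$.
\item[(b)] The data come from a $C^1$ forward model $G$ through any noise model, and the Jacobian satisfies $\nabla G\,S=\nabla G$.
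\end{enumerate}
\end{assumption}

In case (b) the natural choice is the projector $\Pi$ of the introduction. In case (a) it is $S=\Fi(I_d+\Fi)^{-1}$, for which equality holds. The number $m$ then bounds the local number of informed directions, and it may be much smaller than the number of observations. We define
\begin{equation}\label{eq:HS}
 H_S=\int\Big(S+\sum_{i=1}^d(\partial_iS)^2\Big)\d\gamma,\qquad \tau=\tr(P_\perp H_SP_\perp).
\end{equation}
The projector onto the $r$ leading eigenvectors of $H_S$ minimizes $\tau$ and gives $\tau=\sum_{i>r}\lambda_i(H_S)$.

\begin{theorem}\label{thm:KL}
Under Assumption \ref{ass}, for every orthogonal projector $P_r$ and every $N>4m+3$,
\[
 \E[\Dkl(\pi^Y\|\widetilde\pi^Y)]\leq I(Z;Y)\leq\frac{N+3m-3}{N-4m-3}\cdot\frac\tau2 .
\]
In particular, the error is at most $\tau$ when $N\geq11m+3$.
\end{theorem}

\begin{remark}[Comparison with ridge approximations]
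For every model and every $N$, we have $I(Z;Y)\leq I(X_\perp;Y)\leq I(X_\perp;Y\,|\,X_r)$. The last quantity is the expected KL error of the best ridge approximation with the same projector \cite{BMZ}. So $\widetilde\pi^y$ also satisfies the bounds of \cite{CZ,LCLMZ} when their projector is used.
\end{remark}

\begin{remark}[Computation]\label{rem:comp}
Where $J=\nabla G$ has full row rank, $\partial_i\Pi=M_i+M_i^\top$ with $M_i=J^+(\partial_iJ)(I_d-\Pi)$. Thus $H_\Pi$ is a prior expectation involving two derivatives of $G$, and
\begin{equation}\label{eq:gradPi}
 |\nabla\Pi|^2\leq2\,|\nabla^2G|^2/s_{\min}(J)^2 .
\end{equation}
Here $s_{\min}$ is the smallest singular value, and $|\cdot|$ is the Euclidean norm of the entries of a tensor. Composing $G$ with a diffeomorphism of $\R^m$ leaves $H_\Pi$ unchanged.
\end{remark}

\subsection{Integration by parts under the posterior}

The bound in \cite{CZ} comes from the logarithmic Sobolev inequality, which involves the whole score. We use only the part of the score that stays bounded as the noise vanishes.

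Let $f$ be a probability density with respect to $\gamma$ on a Euclidean space, with finite moments of all orders. A \emph{Stein pair} for $f$ consists of a bounded random matrix $\Sigma\succeq0$ and a square-integrable random vector $b$, defined jointly with a vector $V\sim f\gamma$, such that
\begin{equation}\label{eq:stein}
 \E[V\cdot u(V)-\Div u(V)]=\E[b\cdot u(V)-\tr(\Sigma\nabla u(V))]
\end{equation}
for all $C^1$ vector fields $u$ with $u$ and $\nabla u$ of polynomial growth. For $b=0$, this says that $I-\Sigma$ is a Stein kernel \cite{LNP}.

For a vector field $v\in W^{1,2}(\gamma)$, let $\delta v=x\cdot v-\Div v$. We recall from \cite[Proposition 1.3.1]{Nualart} that
\begin{equation}\label{eq:skorokhod}
 \int(\delta v)^2\d\gamma=\int\Big(|v|^2+\sum_{i,l}\partial_iv_l\,\partial_lv_i\Big)\d\gamma\leq\int\big(|v|^2+|\nabla v|^2\big)\d\gamma .
\end{equation}
We apply $\delta$ to matrix fields column by column. The next lemma contains a weight $\eta$, which will equal one except in the proof of Theorem \ref{thm:poly}.

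\begin{lemma}\label{lem:stein}
Let the likelihood be regular and let $0\preceq S\preceq I_d$. Let $\eta:\R^d\to[0,1]$ be Lipschitz and positive almost everywhere, with $\eta S\in W^{1,2}(\gamma)$. Define $b=b(x,y)$ by
\[
 \eta b=\delta(\eta S)+(2I_d-S)\nabla\eta+\eta(I_d-S)\nabla\log\Lik^y,
\]
and suppose that $\E|\eta(X)b(X,Y)|^2<\infty$. Then, for almost every $y$, the $x_\perp$-marginal of the probability measure proportional to $\eta^2\pi^y$ has the Stein pair $(P_\perp SP_\perp,P_\perp b)$.
\end{lemma}

\begin{proof}
The field $A=\eta^2(I_d-S)$ satisfies $\delta A=\eta^2x-\eta\,\delta(\eta S)-\eta(2I_d-S)\nabla\eta$. For a compactly supported $C^1$ field $u$, insert $v=\Lik^yu$ into $\int\tr(A\nabla v)\,\d\gamma=\int\delta A\cdot v\,\d\gamma$. Rearranging gives
\[
 \int(x\cdot u-\Div u)\,\eta^2\d\pi^y=\int\big(b\cdot u-\tr(S\nabla u)\big)\,\eta^2\d\pi^y .
\]
For almost every $y$, the posterior has all moments and $\eta b\in L^2(\pi^y)$. A cutoff then extends the identity to fields of polynomial growth. It remains to take $u$ depending only on $x_\perp$, with values in $\mathrm{Ker}(P_r)$.
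\end{proof}

A Stein pair does not bound the entropy of $f$. For instance, $\mathcal N(0,\sigma^2)$ with $\sigma<1$ has the pair $(1-\sigma^2,0)$. The main step of this paper shows that it does bound the entropy of $R_Nf$.

\begin{proposition}\label{prop:entropy}
Let $f$ have a Stein pair with $\tr\Sigma\leq m$ almost surely, where $m\geq1$. If $\vartheta=m/(N-3)$ lies in $(0,\frac14)$, then
\[
 \Ent(R_Nf)\leq\frac{(1-\vartheta)\,\E|b|^2+4\vartheta\,\E[\tr\Sigma]}{2(1-4\vartheta)} .
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:entropy}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KL}]
In case (b) with Gaussian noise, the likelihood is regular and $\Fi(I_d-S)=0$. By Proposition \ref{prop:reduction}, it is therefore enough to treat case (a). Take $\eta=1$ in Lemma \ref{lem:stein}, so that $b=\delta S+(I_d-S)\nabla\log\Lik^y$. The two terms are uncorrelated because the score has conditional mean zero. For every $e\in\R^d$, \eqref{eq:skorokhod} and (a) give
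\[
 \E(e\cdot b)^2\leq\int\Big(|Se|^2+\sum_i|\partial_iS\,e|^2+e^\top(S-S^2)e\Big)\d\gamma=e^\top H_Se .
\]
Hence
\begin{equation}\label{eq:tau}
 \E|P_\perp b|^2\leq\tau,\qquad\E[\tr(P_\perp SP_\perp)]\leq\tau .
\end{equation}
Apply Proposition \ref{prop:entropy} to $f_1^y$ and average over $y$. By \eqref{eq:radon}, $I(Z;Y)\leq\frac{1+3\vartheta}{1-4\vartheta}\cdot\frac\tau2$, which is the claim.
\end{proof}

\section{Dimension reduction without spectral decay}\label{sec:nodecay}

Theorem \ref{thm:KL} reduces the error by increasing $r$. When the spectrum of $H_S$ is flat, one can increase $N$ instead.

\begin{proposition}\label{prop:slicing}
Let $f$ have a Stein pair with $\tr\Sigma\leq m$ almost surely, where $m\geq1$ is an integer. For every function $g$ with $0\leq g\leq f$ and every $N\geq1$,
\[
 \E|R_Ng(Z)-\gamma(g)|\leq C\,\frac{m+\E|b|^2}{\sqrt N}.
\]
\end{proposition}

\begin{proof}
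See Appendix \ref{app:slicing}.
\end{proof}

\begin{theorem}\label{thm:TV}
Under Assumption \ref{ass}, for every orthogonal projector $P_r$ and every $N\geq1$,
\[
 \Delta\leq C\,\frac{m+\tau}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
As before, it suffices to treat case (a). Apply Proposition \ref{prop:slicing} to $f_h^y\leq f_1^y$, average over $y$, and use \eqref{eq:radon} and \eqref{eq:tau}.
\end{proof}

With $r=0$, the reduced space is built without evaluating the model at all. By \eqref{eq:errors}, a rank of order $(m+\tr H_S)^2/\varepsilon^2$ then gives total variation error $\varepsilon$.

Assumption \ref{ass} can fail for $S=\Pi$ near critical points of $G$. For polynomial models it is not needed.

\begin{theorem}\label{thm:poly}
Let $G:\R^d\to\R^m$ be a polynomial map of degree at most $k$, where $k\geq1$. For every noise model, every orthogonal projector $P_r$ and every $N\geq1$,
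\[
 \Delta\leq C\,\frac{mk\log(2mk)}{N^{1/4}} .
\]
In particular, for $0<\varepsilon<1$, the choice $r=0$ and $N=\lceil C(mk\log(2mk)/\varepsilon)^4\rceil$ gives $\E[\dtv(\pi^Y,\widetilde\pi^Y)]\leq\varepsilon$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:poly}.
\end{proof}

The bound depends neither on $d$ nor on the coefficients of $G$. The outputs may be algebraically dependent, or arbitrarily close to being so. The reason is that $\Pi$ depends only on the direction of a wedge product of gradients. This product is a polynomial of degree at most $mk$, and such a polynomial cannot turn quickly on a set of large probability, however small it is.

\begin{remark}[Number of forward solves]
For $r=0$, the map $\theta\mapsto G(Z\theta)$ is a polynomial of degree at most $k$ in $N$ variables. It is determined by $\binom{N+k}{k}$ exact evaluations of $G$, which can be made offline. They give $\pi_Z^y$ for all data and all noise models, with no online solve. For fixed $k$, the posterior expectation of any given $h:\R^d\to[0,1]$ is thus determined to mean error $\varepsilon$ by a number of forward solves that is polynomial in $m/\varepsilon$. Recovering $G$ itself would take $\binom{d+k}{k}$ solves.
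\end{remark}

\section{Sampling the approximate and the exact posterior}\label{sec:sampling}

A sample from $\widetilde\pi^y$ is obtained in two phases.
\begin{description}
\item[Offline.] Compute the leading eigenvectors of $H_S$, or set $r=0$. Draw $Z$.
\item[Online.] Given $y$, draw $(x_r,\theta)$ from its posterior for the forward model $(x_r,\theta)\mapsto G(x_r+Z\theta)$. Return $x_r+Z\theta$.
\end{description}
Independent samples from $\widetilde\pi^y$ need independent matrices $Z$. For the expectation of a given bounded function, one matrix is enough by \eqref{eq:errors}.

A small change makes the method exact. Given the current state $X^{(j)}$, set $Z_1=P_\perp X^{(j)}$, draw the other $N-1$ columns afresh, and draw $X^{(j+1)}\sim\pi^y_Z$. For $r=0$ and $N=2$, the move takes place on the ellipse used in \cite{MAM}.

\begin{proposition}
For almost every $y$, this chain is reversible with respect to $\pi^y$. In stationarity, for every $h:\R^d\to[0,1]$ and every $j\geq1$,
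\[
 0\leq\E\big[\mathrm{Cov}\big(h(X^{(0)}),h(X^{(j)})\,\big|\,Y\big)\big]\leq2\Delta .
\]
\end{proposition}

\begin{proof}
The reduced prior $\nu_z$ is unchanged when $z$ is multiplied on the right by an orthogonal matrix, and we choose a version of $\pi_z^y$ with the same invariance. Up to such a factor, the matrix built by the algorithm has the law of $Z$ given $(X,Y)$ in \eqref{eq:coupling}. The chain is thus the $X$-component of the two-block Gibbs sampler for $(X,Z)$ given $Y$. Its transition operator is a self-adjoint, positive semidefinite contraction, so the covariances are nonnegative and nonincreasing in $j$. For $j=1$ their mean is $\int(\pi_z^y(h)-\pi^y(h))^2\d\mathsf P$, which is at most $2\Delta$ by Proposition \ref{prop:reduction}.
\end{proof}

Under the hypotheses of Theorem \ref{thm:TV} or \ref{thm:poly}, these covariances therefore obey the same noise-uniform bounds. This assumes that the reduced posterior is sampled exactly at each step.

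\section{Non-Gaussian priors}\label{sec:besov}

If the prior is the image of a standard Gaussian vector under a map $T$, one can work with $G\circ T$, as in \cite{CZ,CTZ}. Our theorems apply whenever this composition satisfies their hypotheses.

The discretized Besov-$\mathcal B^s_{11}$ prior has independent Laplace coefficients. If $U_1,\dots,U_4$ are independent standard Gaussians, then $U_1U_2+U_3U_4$ has characteristic function $(1+t^2)^{-1}$ and is thus a Laplace variable. So this prior is the image of a standard Gaussian vector in $\R^{4d}$ under a homogeneous quadratic map. Theorem \ref{thm:poly} then applies to every polynomial $G$, with $k$ replaced by $2k$. For $r=0$, the reduced parameter $T(Z\theta)$ stays in a linear subspace of dimension at most $N(N+1)/2$.

\section{Examples}\label{sec:examples}

\subsection{Transmission tomography with disjoint rays}

Let the log-density of an object be the Gaussian field $s\mapsto\psi(s)\cdot x$, with variance $|\psi(s)|^2\leq v$. Along rays $\ell_1,\dots,\ell_m$ we observe Poisson counts with means $I_0\exp(-e^{G_i(x)})$, where
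\[
 G_i(x)=\log\int_{\ell_i}\exp(\psi(s)\cdot x)\,\d s .
\]
Suppose that some $B\in\R^{d\times m}$ satisfies $B^\top\psi(s)=e_i$ on $\ell_i$. This means that the Cameron--Martin space contains, for each ray, a function equal to one on that ray and to zero on the others. In particular the rays are disjoint.

The gradient and the Hessian of $G_i$ are the mean and the covariance of $\psi$ under a probability measure on $\ell_i$. Hence $\nabla G\,B=I_m$ and $|\nabla^2G_i|\leq v$. By \eqref{eq:gradPi},
\[
 \tr H_\Pi\leq m\big(1+2v^2\|B\|_\mathrm{op}^2\big).
\]
This bound involves neither the number of parameters nor the source intensity $I_0$. The matrix $H$ of \cite{CZ} is proportional to $I_0$.

\subsection{A flat spectrum}

Let $G(x)=|x|^2$ and $d\geq3$. Then $\Pi=xx^\top/|x|^2$ and $\tr H_\Pi=1+2(d-1)/(d-2)\leq5$. Theorem \ref{thm:TV} gives error $C/\sqrt N$ with $r=0$, for all $d$ and all noise models.

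No fixed subspace can do this. Let $Y=G(X)$ and $r=o(d)$, and consider any approximation in which the law of $x_\perp$ does not depend on the data. The event $\{|y-r-|x_\perp|^2|\leq\varepsilon\sqrt d\}$ has true probability $1-o(1)$. Under the approximation its probability is at most $C\varepsilon+o(1)$, by the central limit theorem for $Y$. So the total variation error tends to one.

\subsection{Limits of the bounds}

For $r=0$, the quadratic dependence of $N$ on $m$ in Theorem \ref{thm:TV} is necessary. Let $G(x)=(x_1,\dots,x_m)$ and $N>m$. Let $Y$ equal $G(X)$ with probability $\frac12$, and an independent standard Gaussian vector otherwise. Write $W(z,y)$ for the density of $G(z\theta)$ with respect to $\gamma$. The set $\{G=y\}$ has mass $\frac12$ under $\pi^y$ and $W/(1+W)$ under $\pi_z^y$. The error is therefore at least
\[
 \frac12-\int\frac{W}{1+W}\,\d\mathsf Q=\int\frac{(W-1)^2}{4(1+W)}\,\d\mathsf Q\geq\frac18\Big(\int|W-1|\,\d\mathsf Q\Big)^2 .
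\]
Let $z_{[m]}$ consist of the first $m$ rows of $z$. The statistic $|z_{[m]}^\top y|^2/|y|^2$ is $\chi^2_N$ under $\mathsf Q$ and $\chi^2_{N+m-1}$ under $W\mathsf Q$. If $N=o(m^2)$, Chebyshev's inequality separates these laws, and the error is at least $\frac12-o(1)$.

Some control of the nonlinearity is also necessary, even for $m=1$. Let $G$ be smooth and equal to distinct constants on compact subsets of the $2^d$ open orthants, of total measure close to one. Exact data then almost always reveal the orthant of $X$. A subspace of dimension $n$ meets at most $2d^n$ open orthants. For fixed $r+N$ and large $d$, the error is thus arbitrarily close to one.

\section{Conclusion}

For Gaussian priors, data-free dimension reduction need not deteriorate as the data become accurate. Adding $O(m)$ prior samples to the informed subspace gives an eigenvalue bound on the KL error that is the same for all noise models, provided the local informed subspace has a square-integrable derivative. Adding more samples compensates for a lack of spectral decay. For polynomial forward models, a sufficient rank depends only on the number of observations, the degree and the accuracy. For fixed degree and accuracy and $r=0$, the number of samples needed in the worst case lies between the orders $m^2$ and $m^4\log^4m$, and we do not know its exact order.

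\appendix

\section{Proof of Proposition \ref{prop:entropy}}\label{app:entropy}

Let $(U_t)$ be the Ornstein--Uhlenbeck semigroup, with generator $\A\varphi=\Div\nabla\varphi-x\cdot\nabla\varphi$. Put $\alpha=\E[\tr\Sigma]$ and $\beta=\E|b|^2$.

\paragraph{Preliminaries.}
Let $\varrho$ be a probability density and $\rho=e^{-t}<1$. By Mehler's formula,
\[
 \nabla\log U_t\varrho(x)=\frac{\rho\,\E_x[\zeta]-\rho^2x}{1-\rho^2},\qquad
 \nabla^2\log U_t\varrho(x)=\frac{\rho^2\,\mathrm{Cov}_x(\zeta)}{(1-\rho^2)^2}-\frac{\rho^2}{1-\rho^2}\,I,
\]
where $\zeta$ has law proportional to $\exp\big(-|x-\rho\zeta|^2/(2(1-\rho^2))\big)\varrho(\zeta)\gamma(\d\zeta)$. In particular,
\begin{equation}\label{eq:semiconvex}
 \nabla^2\log U_t\varrho\succeq-\frac{1}{e^{2t}-1}\,I .
\end{equation}
The normalizing constant of this law is at least $e^{-c(1+|x|^2)}$, with $c$ depending on $\varrho$ and $t$. Jensen's inequality then gives $\E_x|\zeta|^2=O(1+|x|^2)$. So $\log U_t\varrho$ and its first two derivatives grow at most quadratically, locally uniformly in $t>0$. This justifies the uses of \eqref{eq:stein} and of Dynkin's formula below.

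\paragraph{Step 1: a potential that bounds the entropy.}
Define $K_Ng(x)=\E[R_Ng(Z)\,|\,Z_1=x]$. Let $\bar g$ be the even part of $g$, and let $w$ be the density of $-\log|\theta_1|$. Then
\[
 K_Ng=\int_0^\infty U_t\bar g\;w(t)\,\d t,\qquad w(t)=c_N\,e^{-t}(1-e^{-2t})^{(N-3)/2}.
\]
Suppose that $\Phi(z)$ is unchanged when $z$ is multiplied on the right by an orthogonal matrix. Rotating $\theta$ to $e_1$ shows that
\begin{equation}\label{eq:rotate}
 \E[R_Ng(Z)\,\Phi(Z)]=\E[g(Z_1)\,\Phi(Z)] .
\end{equation}
For $s>0$ let $f_s=U_sf$, $F_s=K_Nf_s=U_sK_Nf$, and
\[
 \Psi(s)=\int f_s\log F_s\,\d\gamma .
\]
By \eqref{eq:rotate} and Jensen's inequality conditionally on $Z_1$,
\[
 0\leq\Ent(R_Nf_s)=\E[f_s(Z_1)\log R_Nf_s(Z)]\leq\Psi(s).
\]
As $s\to0$, $R_Nf_s\to R_Nf$ in $L^1$. By lower semicontinuity of the entropy, it suffices to prove
\begin{equation}\label{eq:Psi}
 \Psi(s)\leq\frac{(1-\vartheta)\beta+4\vartheta\alpha}{2(1-4\vartheta)}\qquad\text{for all }s>0 .
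\end{equation}

\paragraph{Step 2: the Hessian of the potential.}
Let $w^\sharp(t)=(N-3)\,w(t)/(e^{2t}-1)$. Then $w'=w^\sharp-w$. Since $w$ vanishes at $0$ and at $\infty$, $w^\sharp$ is a probability density. Fix $s>0$ and put
\[
 F^\sharp=\int_0^\infty U_t\bar f_s\;w^\sharp(t)\,\d t,\qquad q=F^\sharp/F_s,\qquad\varphi=\log F_s .
\]
Integration by parts in $t$ gives $\A F_s=F_s-F^\sharp$. The Hessian of the logarithm of a mixture is the weighted mean of the Hessians of the logarithms, plus a covariance matrix. Together with \eqref{eq:semiconvex}, these two facts yield
\begin{equation}\label{eq:key}
 \A\varphi+|\nabla\varphi|^2=1-q,\qquad\nabla^2\varphi\succeq-\frac{q}{N-3}\,I .
\end{equation}

We also need a lower bound on the mean of $\log q$. The function $U_t\bar f_s$ is even. By Jensen's inequality and the symmetry of $U_{t/2}$,
\[
 \int f_s\log U_t\bar f_s\,\d\gamma=\int\bar f_s\log U_t\bar f_s\,\d\gamma\geq\int U_{t/2}\bar f_s\,\log U_{t/2}\bar f_s\,\d\gamma\geq0 .
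\]
Concavity of the logarithm gives $\int f_s\log F^\sharp\,\d\gamma\geq0$, that is,
\begin{equation}\label{eq:logq}
 -\int f_s\log q\,\d\gamma\leq\Psi(s).
\end{equation}

\paragraph{Step 3: use of the Stein pair.}
Let $V_s=e^{-s}V+\sqrt{1-e^{-2s}}\,\xi$, where $\xi$ is an independent standard Gaussian vector. It has density $f_s$. Gaussian integration by parts in $\xi$, followed by \eqref{eq:stein} in $V$, shows that $(e^{-2s}\Sigma,e^{-s}b)$ is a Stein pair for $f_s$. Below, all functions are evaluated at $V_s$. Taking $u=\nabla\varphi$ and using \eqref{eq:key}, we obtain
\[
 -\E[\A\varphi]\leq e^{-s}\,\E[b\cdot\nabla\varphi]+T,\qquad T=\frac{e^{-2s}}{N-3}\,\E[q\tr\Sigma] .
\]
Since $\partial_sF_s=\A F_s$, Dynkin's formula gives $\Psi'(s)=\E[2\A\varphi+|\nabla\varphi|^2]$. Completing the square in $\nabla\varphi$, we find
\begin{align}
 -\Psi'(s)&\leq e^{-2s}\beta+2T,\label{eq:dPsi}\\
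 \E[q]-1=-\E[\A\varphi+|\nabla\varphi|^2]&\leq\beta/4+T.\label{eq:Eq}
\end{align}

\paragraph{Step 4: closing the estimates.}
We have $q\leq2+2(q-1-\log q)$, and the bracket is nonnegative. Therefore
\[
 q\tr\Sigma\leq2\tr\Sigma+2m(q-1-\log q).
\]
Using \eqref{eq:logq}, \eqref{eq:Eq} and $m\geq1$, we get $T\leq e^{-2s}\vartheta\,(2\alpha+\beta/2+2T+2\Psi(s))$. As $T$ is finite and nonnegative,
\[
 T\leq\frac{e^{-2s}\,\vartheta}{1-2\vartheta}\,\big(2\alpha+\beta/2+2\Psi(s)\big).
\]
As $s\to\infty$, $F_s\to1$ pointwise, and $\log F_s(x)-|x|^2/2$ is bounded above for $s\geq1$ by Mehler's formula. Fatou's lemma gives $\Psi(s)\to0$. Hence $\Psi^*=\sup_{s\geq s_0}\Psi(s)$ is finite for every $s_0>0$. Integrating \eqref{eq:dPsi} from $s$ to $\infty$ and taking the supremum over $s\geq s_0$ yields
\[
 \Psi^*\leq\frac\beta2+\frac{\vartheta}{1-2\vartheta}\big(2\alpha+\beta/2+2\Psi^*\big).
\]
Solving for $\Psi^*$ gives \eqref{eq:Psi}. \qed

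\section{Proof of Proposition \ref{prop:slicing}}\label{app:slicing}

\begin{lemma}\label{lem:second}
Let $N_0\geq3$ and let $\varrho$ be a bounded probability density with $\E[(R_{N_0}\varrho)^2]\leq e^\lambda$. Then $\E|R_N\varrho-1|\leq C(\lambda+N_0)/\sqrt N$ for all $N\geq1$.
\end{lemma}

\begin{proof}
Put $D=\lambda+N_0\geq3$. We may assume that $\varrho$ is even. We may also assume $N\geq D^2$, since the left-hand side is at most two. Let $\varrho_l$ be the component of $\varrho$ of Hermite degree $l$, and let $\mathcal E(u)=\sum_{l\text{ even}}u^l\|\varrho_l\|_2^2$. Then $\E[(R_N\varrho)^2]=\E[\mathcal E(|\theta_1|)]$. The variable $|\theta_1|$ has density $c_N(1-u^2)^{(N-3)/2}$ on $[0,1]$, with $1\leq c_N\leq\sqrt N$.

In dimension $N_0$ we have $\P(|\theta_1|\geq\frac12)\geq\frac14(\frac7{16})^{(N_0-3)/2}\geq e^{-N_0}$. Since $\mathcal E$ is nondecreasing, $\mathcal E(\frac12)\leq e^D$. The density $\widetilde\varrho=U_{(\log2)/2}\,\varrho$ thus satisfies $\|\widetilde\varrho\|_2^2\leq e^D$. For $u\leq\frac12$, Nelson's hypercontractivity inequality \cite{Nelson} and then Jensen's inequality give
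\[
 \mathcal E(u)=\sum_l(2u)^l\|\widetilde\varrho_l\|_2^2\leq\|\widetilde\varrho\|^2_{1+2u}\leq e^{4Du}.
\]
The function $(\mathcal E(u)-1)/u^2$ is nondecreasing. Comparing with its value at $1/D$ when $u\leq1/D$, we obtain
\[
 \mathcal E(u)-1\leq e^4D^2u^2e^{4Du},\qquad0\leq u\leq\tfrac12 .
\]
Since $\sqrt N\theta_1$ is subgaussian with a universal constant and $D\leq\sqrt N$, the range $|\theta_1|\leq\frac12$ contributes at most $CD^2/N$ to the variance of $R_N\varrho$.

For $u>\frac12$, the density of $|\theta_1|$ in dimension $N$ is at most $\sqrt N(3/4)^{N/4}$ times its density in dimension $N_0$, because $N\geq2N_0$. This range contributes at most $e^{\sqrt N}\sqrt N(3/4)^{N/4}\leq C/N$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We turn to the proposition. The operator $R_N$ is a contraction in $L^1$, and $U_sg\to g$ in $L^1$ with $U_sg\leq f_s$. After truncation, it suffices to treat bounded $g$ with $0\leq g\leq f_s$ for some $s>0$.

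Let $N_0=11m+3$ and $F=K_{N_0}f_s$. By \eqref{eq:Psi}, $\int f_s\log F\,\d\gamma\leq\beta+m$, where $\beta=\E|b|^2$. By Jensen's inequality and \eqref{eq:rotate},
\[
 \int\frac{f_s}{F}\,\d\gamma\leq\E\Big[\frac{f_s(Z_1)}{R_{N_0}f_s(Z)}\Big]=1 .
\]
Hence $\int f_s\log_+F\,\d\gamma\leq\beta+m+1$.

For $j\geq1$, let $g_j=g\,\mathbf 1\{j-1\leq\log_+F<j\}$ and $p_j=\gamma(g_j)$. Then $\sum_jjp_j\leq\beta+m+2$. By \eqref{eq:rotate},
\[
 \E[(R_{N_0}g_j)^2]=\int g_j\,K_{N_0}g_j\,\d\gamma\leq\int g_jF\,\d\gamma\leq p_je^j .
\]
Apply Lemma \ref{lem:second} to each density $g_j/p_j$ with $p_j>0$, and sum:
\[
 \E|R_Ng-\gamma(g)|\leq\frac C{\sqrt N}\sum_jp_j\Big(j+\log\frac1{p_j}+N_0\Big).
\]
Since $p\log(1/p)\leq jp+e^{-j}$, the sum is at most $C(m+\beta)$. \qed

\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

The first part of the next lemma is a vector-valued form of an estimate of Kane \cite{Kane}. A bound of the second type appears in \cite{KM}.

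\begin{lemma}\label{lem:anti}
Let $p\not\equiv0$ be a polynomial of degree at most $n$, where $n\geq1$, from $\R^d$ to a Euclidean space. Let $M=\max_{1\leq j\leq n}(|\nabla^jp|/|p|)^{1/j}$. For all $t>0$,
\[
 \gamma(|\nabla p|>t|p|)\leq\frac{Cn}t,\qquad\gamma(M>t)\leq\frac{Cn\log(2n)}t .
\]
\end{lemma}

\begin{proof}
Let $T\not\equiv0$ be a real trigonometric polynomial of degree at most $n$. After reflecting roots in the unit circle, $|T(\phi)|=c\prod_j|1-z_je^{i\phi}|$, with at most $2n$ factors and $|z_j|\leq1$. Thus $T'/T$ is the imaginary part, on the circle, of $\frac12\sum_j(1+z_jz)/(1-z_jz)$. This function has nonnegative real part in the disc, and its value at zero lies in $[0,n]$. Kolmogorov's weak-type inequality for conjugate functions \cite[Chapter III]{Katznelson} shows that $\{|T'|>u|T|\}$ has measure at most $Cn/u$.

Let $X,X',g$ be independent standard Gaussian vectors, and take $T(\phi)=\langle g,p(X\cos\phi+X'\sin\phi)\rangle$. This process is stationary, so $\P(|T'(0)|>u|T(0)|)\leq Cn/u$. Given $X$, the variable $T'(0)$ has second moment $|\nabla p(X)|^2$ and fourth moment at most $9|\nabla p(X)|^4$. By the Paley--Zygmund inequality, $|T'(0)|\geq\frac12|\nabla p(X)|$ with probability at least $\frac1{16}$. Also, $|T(0)|\leq3|p(X)|$ with probability at least $\frac{31}{32}$. Taking $u=t/6$ proves the first bound.

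Put $a_i=|\nabla^{i+1}p|/|\nabla^ip|$ for $0\leq i<\deg p$. The first bound gives $\int\log_+(ea_i/t)\,\d\gamma\leq Cn/t$. If $M>t$, then $\sum_{i<j}\log(ea_i/t)>j$ for some $j\leq\deg p$. This implies $\sum_i(i+1)^{-1}\log_+(ea_i/t)>1$. Markov's inequality gives the second bound.
\end{proof}

By Proposition \ref{prop:reduction}, we may assume Gaussian noise. We may also assume that $G$ is not constant.

\paragraph{Step 1: derivatives of the projector.}
Let $\ell\leq m$ be the maximal rank of $\nabla G$. After reordering the outputs,
\[
 \omega=\nabla G_1\wedge\dots\wedge\nabla G_\ell
\]
is a nonzero polynomial of degree at most $n=mk$. The open set $\Omega=\{\omega\neq0\}$ has full measure. On it, $\Pi$ projects onto the span of these $\ell$ gradients. We claim that, on $\Omega$,
\begin{equation}\label{eq:plucker}
 |\nabla\Pi|\leq\sqrt2\,\frac{|\nabla\omega|}{|\omega|},\qquad
 \sum_{l,j}\Pi_{lj}\,\partial_l\Pi_{ij}=\big(\Pi^\perp\nabla\log|\omega|\big)_i,\qquad\Pi^\perp=I_d-\Pi .
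\end{equation}
A constant invertible recombination of $G_1,\dots,G_\ell$ only multiplies $\omega$ by a constant. So, at a given point, we may assume that the vectors $v_a=\nabla G_a$ are orthonormal. At that point,
\begin{align*}
 \partial_i\Pi&=\sum_a\big[(\Pi^\perp\partial_i\nabla G_a)\,v_a^\top+v_a\,(\Pi^\perp\partial_i\nabla G_a)^\top\big],\\
 \partial_i\omega&=\Big(\sum_av_a\cdot\partial_i\nabla G_a\Big)\omega+\sum_av_1\wedge\dots\wedge\Pi^\perp\partial_i\nabla G_a\wedge\dots\wedge v_\ell .
\end{align*}
In each line the terms are mutually orthogonal, which gives the first claim. By the symmetry of the Hessians, $\nabla\log|\omega|=\sum_a\nabla^2G_av_a$. Finally $\sum_a(\partial_{v_a}\Pi)v_a=\Pi^\perp\sum_a\nabla^2G_av_a$, which is the second claim.

\paragraph{Step 2: a weight that vanishes where the projector is singular.}
For $\Lambda>0$, define
\[
 \widetilde\omega=\Big(\sum_{j=0}^n\Lambda^{-2j}|\nabla^j\omega|^2\Big)^{1/2}>0,\qquad\eta=\frac{|\omega|}{\widetilde\omega},\qquad\zeta=\sqrt{1-\eta^2}.
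\]
Both $|\nabla\omega|$ and $|\nabla\widetilde\omega|$ are at most $\Lambda\zeta\widetilde\omega$. Hence, on $\Omega$,
\begin{equation}\label{eq:eta}
 |\nabla\eta|\leq2\Lambda\zeta,\qquad\eta\,|\nabla\Pi|\leq\sqrt2\,\Lambda\zeta,\qquad\eta\,\big|\nabla\log|\omega|\big|\leq\Lambda\zeta .
\end{equation}
The functions $\eta$ and $\eta\Pi$ are continuous and vanish outside $\Omega$, so they are Lipschitz on $\R^d$. With $M$ as in Lemma \ref{lem:anti} for $p=\omega$, summing a geometric series gives $\zeta^2\leq\min(1,4M^2/\Lambda^2)$. Integrating the tail bound for $M$, we obtain
\begin{equation}\label{eq:zeta}
 \gamma(\zeta^2)\leq Ca/\Lambda,\qquad a=n\log(2n).
\end{equation}

\paragraph{Step 3: the Stein pair.}
Apply the identity in \eqref{eq:skorokhod} to each column of $\eta\Pi$. By \eqref{eq:plucker} and \eqref{eq:eta},
\begin{align*}
 \int|\delta(\eta\Pi)|^2\d\gamma
 &=\int\Big(\ell\eta^2+|\Pi\nabla\eta|^2+2\eta\,\nabla\eta\cdot\Pi^\perp\nabla\log|\omega|+\eta^2\sum_{i,j,l}\partial_i\Pi_{lj}\,\partial_l\Pi_{ij}\Big)\d\gamma\\
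 &\leq m+10\Lambda^2\gamma(\zeta^2).
\end{align*}
Now use Lemma \ref{lem:stein} with $S=\Pi$. The score lies in the range of $\Pi$, so $\eta b=\delta(\eta\Pi)+(2I_d-\Pi)\nabla\eta$. By \eqref{eq:eta} and \eqref{eq:zeta},
\[
 \gamma(|\eta b|^2)\leq C(m+a\Lambda).
\]

\paragraph{Step 4: conclusion.}
For $0\leq h\leq1$, split $f_h^y=f^y_{h\eta^2}+f^y_{h\zeta^2}$. The second part contributes at most $2\gamma(\zeta^2)$ to the integral in \eqref{eq:radon}. For the first part, divide by $\pi^y(\eta^2)$ and apply Proposition \ref{prop:slicing} with $f=f^y_{\eta^2}/\pi^y(\eta^2)$. This gives
\[
 \E\big|R_Nf^y_{h\eta^2}-\gamma(f^y_{h\eta^2})\big|\leq C\,\frac{m+\pi^y(|\eta b|^2)}{\sqrt N}.
\]
Averaging over $y$, we find
\[
 \Delta\leq\frac{Ca}{\Lambda}+C\,\frac{m+a\Lambda}{\sqrt N}.
\]
The choice $\Lambda=N^{1/4}$ proves the theorem. \qed

\end{document}
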